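# The Optimal Descent Geometry of Gaussian Restricted Boltzmann Machines and a Provable Speedup of Spectral Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic spectral descent (SSD) trains a Restricted Boltzmann Machine (RBM) by minimizing an upper bound on the loss whose error term is measured in the Schatten-$\infty$ norm. We ask whether this is the right norm, and whether SSD is provably faster than gradient descent. For the Gaussian RBM with weights of spectral norm at most $R$, we determine the best uniform error term for the log-partition function up to universal constants, in every direction and for every $R$. Its geometry has a phase transition: it is the Schatten-$\infty$ norm for $R<2$, the $\ell_4\to\ell_2$ norm at $R=2$, and the $\ell_\infty\to\ell_2$ norm for $R>2$. The proof gives a dimension-free concentration inequality for all Ising models at the critical spectral threshold. One diagonally rescaled spectral update is optimal in all three phases, and also for Bernoulli inputs. Finally, take any standardized data with bounded fourth moments and covariance far from the identity. We prove that SSD on the weights obtains a constant fraction of the best possible likelihood gain in $O(1)$ iterations. Gradient descent with any constant learning rate needs a number of iterations proportional to the number of hidden units.

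## 1 Introduction

A descent method is determined by the norm in which the curvature of the loss is bounded. Carlson, Cevher and Carin [5] bounded the curvature of the Bernoulli RBM in the Schatten-$\infty$ norm and obtained SSD, which replaces the gradient by its polar factor. Fan [11] extended this approach to Gaussian inputs under a bound $R$ on the weights. In the experiments of [11], SSD converges faster than stochastic gradient descent, and almost all of the improvement comes from the update of the weight matrix.

The existing theory does not explain this improvement. The bound in [11] carries the factor $N_vN_h$, the product of the layer sizes, and no lower bound shows that either this factor or the norm is needed. Following Kelner et al. [13], Fan observes that SSD should be favored when the product of smoothness constant and squared distance is smaller in the spectral norm than in the Euclidean norm. Verifying this for RBMs is left open there.

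We prove three results.

1. **The optimal geometry** (Theorem 3). We find the worst-case curvature of the log-partition function in every direction, uniformly in $R$ and through the critical window around $R=2$. The best spectral and Euclidean smoothness constants turn out to be of the same order for every $R$, which verifies the criterion above.
2. **An optimal update** (Theorem 6). A rescaled spectral step guarantees, up to a universal factor, as much decrease as a uniform bound in any norm can. Plain SSD has this property only below the transition.
3. **A separation on the likelihood itself** (Theorem 7). SSD needs $O(1)$ iterations to reach a likelihood for which gradient descent needs $\Omega(N_h)$.

The main tool is Theorem 1, a fluctuation inequality for Ising models with arbitrary signs and external fields.

### Related Works

Spectral updates have returned to use through Muon [12]. General convergence theorems take a spectral smoothness constant as a hypothesis [14, 20]. Separations from Euclidean methods are known for worst-case smooth objectives [21], and for matrix factorization and linear transformers [15]. Davis and Drusvyatskiy [9] trace the advantage of spectral steps to activations of low stable rank, and the harm done by uncentered units is well known for Boltzmann machines [17]. Theorem 7 rests on this mechanism and follows both algorithms along their trajectories on the non-convex RBM likelihood. Preconditioned spectral descent appears in [6]. Our preconditioner comes from Grothendieck's inequalities [19], used as in [1, 18].

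Strictly below the spectral threshold, Ising models satisfy dimension-free log-Sobolev and Poincaré inequalities [2, 10]. Our upper bound for fixed $R<2$ could be derived from these, but their constants diverge at the threshold. At the threshold, Chen, Chen, Yin and Zhang [8] obtain nearly optimal mixing times from a covariance bound that grows like the square root of the dimension. Chatterjee and Dey [7] prove tails $e^{-cu^4}$ for the magnetization of the critical Curie–Weiss model. Theorem 1 implies such a covariance bound, and extends these tails to every model at the threshold and to nonlinear observables. Its proof combines the Gaussian decomposition of [2] with the Prékopa–Leindler method of Maurey [16] and Bobkov and Ledoux [3].

## 2 Preliminaries

### 2.1 RBM with Bernoulli or Gaussian Input

Write $n=N_v\ge2$ and $m=N_h\ge2$. The hidden vector is $h\in\{0,1\}^m$. The energies for $v\in\{0,1\}^n$ and for $v\in\mathbb R^n$ are respectively
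$$-v^\top Wh-b^\top v-a^\top h,\qquad -v^\top C^{-1}Wh+\tfrac12(v-b)^\top C^{-1}(v-b)-a^\top h .$$
Multiplying $v$, $b$ and $W$ by $C^{-1/2}$ reduces the Gaussian model to $C=I$, which we assume from now on.

The negative log-likelihood is $\mathcal L=f+g$, where $f$ is the log-partition function and the data term $g$ is concave in $W$. Any upper bound on the curvature of $f$ in $W$ therefore holds for $\mathcal L$. In both models
$$\nabla_W^2f[U,U]=\operatorname{Var}(v^\top Uh).$$

### 2.2 Matrix Norms

The singular values of $X$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. We write $\|X\|_{S_\infty}$, $\|X\|_F$ and $\|X\|_{S_1}$ for their $\ell_\infty$, $\ell_2$ and $\ell_1$ norms, and $\|X\|_{p\to q}=\max_{\|x\|_p\le1}\|Xx\|_q$. The polar factor $O=\operatorname{polar}(X)$ satisfies $\|O\|_{S_\infty}\le1$ and $\langle X,O\rangle=\|X\|_{S_1}$. The symbol $\asymp$ means equality up to universal constant factors.

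### 2.3 Surrogates and SSD

For Gaussian inputs, fix $R>0$ and $B\ge0$ and let
$$\Theta=\{(W,b,a):\ \|W\|_{S_\infty}\le R,\ \|b\|_2\le B,\ a\in\mathbb R^m\}.$$
For Bernoulli inputs, $\Theta$ contains all parameters, as in [5]. A *surrogate* is a function $\mathcal S$, homogeneous of degree two, such that
$$f(W+U)\le f(W)+\langle\nabla_Wf,U\rangle+\tfrac12\mathcal S(U)$$
whenever both parameter points lie in $\Theta$. For a gradient $G=\nabla_W\mathcal L$, it *promises* the decrease $\sup_U\{-\langle G,U\rangle-\frac12\mathcal S(U)\}$.

The surrogate $\|U\|_F^2/\eta$ gives gradient descent. The surrogate $\|U\|_{S_\infty}^2/\epsilon$ gives the SSD update
$$W\leftarrow W-\epsilon\|G\|_{S_1}\operatorname{polar}(G).\tag{1}$$
By Taylor's theorem there is a smallest surrogate,
$$\mathcal H(U)=\sup_{\Theta}\operatorname{Var}(v^\top Uh).$$
Our first goal is to compute it.

## 3 Gaussian RBM

After $v$ is integrated out, $\sigma=2h-\mathbf 1\in\{\pm1\}^m$ follows an Ising model
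$$\mu(\sigma)\propto\exp\left(\tfrac12\|A\sigma\|_2^2+\xi^\top\sigma\right),\qquad \|A\|_{S_\infty}^2\le\beta,\tag{2}$$
with $A=W/2$ and $\beta=R^2/4$. Every Ising model whose interaction matrix has its spectrum in an interval of length $\beta$ can be written this way. Its fluctuations are governed by the convex body
$$K=K_m=\left\{x\in[-1,1]^m:\ (1-\beta)_+\|x\|_2^2+\|x\|_4^4\le1+m(\beta-1)_+^2\right\}.$$
This body contains the Euclidean ball of radius $1/\sqrt2$. Define
$$\|U\|_K=\max_{x\in K}\|Ux\|_2,\qquad \chi=\max_{x\in K}\|x\|_2^2 .$$
Constant vectors attain the second maximum, so
$$\chi\asymp\begin{cases}\min\{(1-\beta)^{-1},\ \sqrt m\},&\beta\le1,\\ \min\{m,\ \sqrt m+m(\beta-1)\},&\beta\ge1.\end{cases}$$
All proofs are in the appendices.

### 3.1 Fluctuations of the Hidden Layer

For $\varphi:\{\pm1\}^m\to\mathbb R$, let $\nabla\varphi$ be the gradient of its multilinear extension.

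**Theorem 1.** *For every model (2) and every $\varphi$,*
$$\operatorname{Var}_\mu\varphi\le160\,\Lambda^2,\qquad \Lambda=\max_{\sigma}\max_{x\in K}x^\top\nabla\varphi(\sigma).$$
*If $\beta\le1$ and $\|\nabla\varphi(\sigma)\|_{4/3}\le1$ for all $\sigma$, then*
$$\mu\left(|\varphi-\mathbb E\varphi|\ge u\right)\le C_0e^{-c_0u^4}\qquad(u\ge0),$$
*where $C_0,c_0>0$ are universal.*

The variance bound is sharp for every linear observable.

**Lemma 2.** *For all $\beta>0$, $m\ge1$, $y\in\mathbb R^m$ and $x\in K_m$, there is $w\in\mathbb R^m$ with $\|w\|_2^2\le\beta$ such that the model $\mu(\sigma)\propto e^{(w^\top\sigma)^2/2}$ satisfies*
$$\operatorname{Var}_\mu(y^\top\sigma)\ge(y^\top x)^2/60 .$$

### 3.2 Upper and Lower Bounds of $f(\theta)$

**Theorem 3.** *For the Gaussian RBM, all $R>0$ and $B\ge0$, and every $U\in\mathbb R^{n\times m}$,*
$$\mathcal H(U)\asymp\|U\|_{\infty\to2}^2+(B^2+R^2m)\,\|U\|_K^2 .$$
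*Explicitly, $\mathcal H(U)\le\|U\|_{\infty\to2}^2+40(B+3R\sqrt m)^2\|U\|_K^2$.*

Let $L_\infty$ and $L_2$ be the least constants for which $L_\infty\|U\|_{S_\infty}^2$ and $L_2\|U\|_F^2$ are surrogates.

**Corollary 4.** *We have $L_\infty\asymp L_2\asymp m+(B^2+R^2m)\chi$. For the hidden bias,*
$$\sup_\Theta\nabla_a^2f[y,y]\asymp\max_{x\in K}(y^\top x)^2,$$
*and the best smoothness constant in $\ell_\infty$ is of order $m\chi$.*

For fixed $R$ and $B^2\le m$, these results give the following orders, with constants depending only on $R$.

| Weight bound | Optimal error term $\mathcal H(U)$ | $L_\infty$ and $L_2$ |
|---|---|---|
| $R<2$ | $m\Vert U\Vert_{S_\infty}^2$ | $m$ |
| $R=2$ | $m\Vert U\Vert_{4\to2}^2$ | $m^{3/2}$ |
| $R>2$ | $m\Vert U\Vert_{\infty\to2}^2$ | $m^2$ |

The number of visible units does not appear. Corollary 4 also corrects Theorem 2 of [11], which states the constant $m$ for the hidden bias without any restriction on $W$. For fixed $R$, that order holds only when $R<2$.

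For Bernoulli inputs with unrestricted weights the answer is simpler.

**Proposition 5.** *For the Bernoulli RBM, $\frac1{64}\|U\|_{\infty\to1}^2\le\mathcal H(U)\le\|U\|_{\infty\to1}^2$.*

### 3.3 Revisiting Stochastic Spectral Descent

Each of these norms is equivalent to a spectral norm with an optimized diagonal scaling. Let
$$\mathcal Q=\Big\{q\in\mathbb R_+^m:\ \sum_jq_jx_j^2\le1\text{ for all }x\in K\Big\},\qquad D_q=\operatorname{diag}(\sqrt q).$$

**Algorithm 1** (Rescaled spectral update). Input: $W$ and $G=\nabla_W\mathcal L$.

1. For Gaussian inputs, set $p=\mathbf 1$, let $q$ range over $\mathcal Q$, and set $\epsilon^{-1}=41(B+3R\sqrt m)^2$.
2. For Bernoulli inputs, let $p$ and $q$ range over probability vectors, and set $\epsilon=1$.
3. Choose $(p,q)$ to maximize $\nu=\|D_pGD_q\|_{S_1}$.
4. Update $W\leftarrow W+U$, where $U=-\epsilon\nu\,D_p\operatorname{polar}(D_pGD_q)\,D_q$.

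**Theorem 6.** *Assume $R\ge1$ in the Gaussian case. Algorithm 1 satisfies*
$$\langle G,U\rangle+\tfrac12\mathcal H(U)\le-\tfrac12\epsilon\nu^2 .$$
*It therefore lowers $\mathcal L$ by at least $\epsilon\nu^2/2$ whenever the step stays in $\Theta$. No surrogate promises more than a universal constant times $\epsilon\nu^2$.*

**Computation complexity.** For positive $p$ and $q$,
$$\|D_pGD_q\|_{S_1}=\inf_{G=XY^\top}\tfrac12\left(\|D_pX\|_F^2+\|D_qY\|_F^2\right).$$
This is an infimum of linear functions of $(p,q)$, so Step 3 is a concave maximization in at most $n+m$ variables. Each evaluation costs one SVD, and a constant-factor approximation suffices.

**Discussion.** By Corollary 4, every nonzero displacement $\Delta=W-W^*$ satisfies
$$\frac{L_2\|\Delta\|_F^2}{L_\infty\|\Delta\|_{S_\infty}^2}\asymp\frac{\|\Delta\|_F^2}{\|\Delta\|_{S_\infty}^2}.$$
For the weight matrix, the criterion of [11] thus favors the spectral norm at every $R$, by a factor of the order of the stable rank of $\Delta$.

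For fixed $R<2$, the table shows that plain SSD is already optimal. For $R\ge2$ it is not. If $G$ has a single nonzero column, Algorithm 1 guarantees a decrease larger by a factor of order $\chi$ than the best Schatten-$\infty$ surrogate promises.

## 4 Comparison with Gradient Descent

A better guarantee does not by itself prove faster training, so we now compare the iterates. Let the data distribution, empirical or not, have mean zero and covariance $\Sigma$. Assume
$$\operatorname{tr}\Sigma=n,\qquad \mathbb E(u^\top v)^4\le\kappa\|u\|_2^4\ \text{ for all }u,\qquad\|\Sigma-I\|_F^2\ge\gamma n,\tag{3}$$
with $\gamma>0$. The first condition holds for standardized data. The last says that there are correlations to learn in a constant fraction of directions. The data need not come from an RBM.

Take $m\le n$, fix $a=b=0$, and train $W$. Start from $W_0=\delta Q$, where $Q$ is uniformly distributed among the $n\times m$ matrices with orthonormal columns. The *gain*
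$$\mathcal G(W)=\mathcal L(0)-\mathcal L(W)$$
is the improvement in log-likelihood over the best isotropic Gaussian.

**Theorem 7.** *There are $c,\delta_0>0$ depending only on $(\kappa,\gamma)$ with the following property. For each $\delta\in(0,\delta_0]$ there are $\epsilon_0,T,c',m_0>0$, depending only on $(\kappa,\gamma,\delta)$, such that for $m\ge m_0$ and all data satisfying (3), the following hold with probability $1-O_{\kappa,\gamma}(1/m)$ over $Q$.*

1. *SSD (1) with $\epsilon=\epsilon_0/m$ reaches $\mathcal G\ge cm$ within $T$ iterations. This remains true if each gradient is replaced by an estimate with error at most $\delta^3m$ in the $S_1$ norm.*
2. *For every $\eta>0$, gradient descent $W_{k+1}=W_k-\eta\nabla_W\mathcal L(W_k)$ has $\mathcal G(W_k)<cm$ for all $k\le c'm$.*
3. *Every $W$ has $\mathcal G(W)\le\sqrt\kappa\,m/2$.*

The mean activity of the hidden units adds a large rank-one term to the gradient. This term makes gradient descent diverge unless $\eta=O(1/m)$, and such steps are too short. The polar factor gives the term no more weight than any other singular direction. Theorems 1 and 3 control the nonlinear terms on a spectral ball whose radius does not shrink with the dimension.

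## 5 Conclusion and Future Work

The Schatten-$\infty$ norm is the optimal uniform geometry for the Gaussian RBM below $R=2$. At and above that value, a diagonal rescaling restores optimality. On a broad class of data, SSD saves a factor of order $N_h$ in iterations over gradient descent.

Theorem 7 concerns fixed biases, a constant learning rate, and a constant fraction of the optimal gain. It does not exclude that centering or a designed step-size schedule narrows the gap, and it does not show convergence to a global optimum. The optimal geometry of the Bernoulli RBM under a bound on the weights is also left open.

## 6 Appendices

### 6.1 Gradient Computation

Completing the square in the Gaussian energy gives
$$v\mid h\sim\mathcal N(b+Wh,I),\qquad \Pr(h)\propto\exp\left(\tfrac12\|Wh\|_2^2+(a+W^\top b)^\top h\right).\tag{4}$$
This yields (2), and $\xi$ is arbitrary because $a$ is. The law of total variance gives
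$$\operatorname{Var}(v^\top Uh)=\mathbb E\|Uh\|_2^2+\operatorname{Var}\big((b+Wh)^\top Uh\big).\tag{5}$$

In the setting of Section 4, let $w_i$ be the columns of $W$. Since the data are centered,
$$\mathcal G(W)=\sum_i\mathbb E_{\rm data}\log\cosh(w_i^\top v/2)-\log\Big(2^{-m}\sum_he^{\|Wh\|_2^2/2}\Big),\qquad\nabla\mathcal G=P-WH,\tag{6}$$
where
$$P=\tfrac12\mathbb E_{\rm data}\big[v\tanh(W^\top v/2)^\top\big],\qquad H=\mathbb E_{\rm model}[hh^\top].$$

### 6.2 Proof of Theorem 1

**Gaussian decomposition.** Let $t$ be $A\sigma$ plus an independent standard Gaussian vector. Its density is proportional to $e^{-V}$, where
$$V(t)=\tfrac12\|t\|_2^2-\sum_i\log\cosh(A^\top t+\xi)_i .$$
Given $t$, the spins are independent with mean vector $z(t)=\tanh(A^\top t+\xi)$.

The Legendre transform of $\log\cosh$ is $I(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}$ on $[-1,1]$. Hence $V(t)=\min_{z\in[-1,1]^m}F(t,z)$, with minimizer $z(t)$, where
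$$F(t,z)=\tfrac12\|t\|_2^2-t^\top Az-\xi^\top z+\sum_iI(z_i).$$

**A midpoint inequality.** Write $t=\bar t+d$, $t'=\bar t-d$, $z(t)=\bar z+x$ and $z(t')=\bar z-x$. Then $x\in[-1,1]^m$. Since $V(\bar t)\le F(\bar t,\bar z)$,
$$V(t)+V(t')-2V(\bar t)\ge\|d\|_2^2-2d^\top Ax+\sum_i\big[I(\bar z_i+x_i)+I(\bar z_i-x_i)-2I(\bar z_i)\big].$$
The first two terms sum to at least $-\|Ax\|_2^2\ge-\beta\|x\|_2^2$. The scalar inequality $(z+x)^{2k}+(z-x)^{2k}-2z^{2k}\ge2x^{2k}$ shows that each bracket is at least $x_i^2+x_i^4/6$. Therefore
$$V(t)+V(t')-2V(\bar t)\ge(1-\beta)\|x\|_2^2+\tfrac16\|x\|_4^4 .\tag{7}$$

The Prékopa–Leindler inequality states that nonnegative measurable functions with $f_0(\frac{t+t'}2)^2\ge f_1(t)f_2(t')$ for all $t,t'$ satisfy $(\int f_0)^2\ge\int f_1\int f_2$. Suppose the right side of (7) is at least $\tau$ for all $t\in E$ and $t'\in E'$. Taking $f_1=e^{-V}1_E$, $f_2=e^{-V}1_{E'}$ and $f_0=e^{-V-\tau/2}$ gives
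$$\Pr(E)\Pr(E')\le e^{-\tau}.\tag{8}$$
This step does not require $V$ to be convex.

**Variance.** Put $\omega(x)=(1-\beta)_+\|x\|_2^2+\|x\|_4^4$ and $\ell=m(\beta-1)_+^2$. Because $(\beta-1)_+x_i^2\le x_i^4/12+3(\beta-1)_+^2$, the right side of (7) is at least $\omega(x)/12-3\ell$.

Let $\psi(t)=\mathbb E[\varphi\mid t]=\varphi(z(t))$, and fix $r\ge1$. The gradient of $\varphi$ at a point of the solid cube is an average of its gradients at vertices. If $\omega(x)\le36r(1+\ell)$, then $x/(6\sqrt r)\in K$, and so
$$|\psi(t)-\psi(t')|\le12\sqrt r\,\Lambda .$$
If instead $\omega(x)>36r(1+\ell)$, the right side of (7) is at least $3r$.

Let $\psi_0$ be a median of $\psi$. Apply (8) to $\{\psi\le\psi_0\}$ and $\{\psi>\psi_0+12\sqrt r\Lambda\}$, and likewise to the lower tail. We obtain
$$\Pr\left(|\psi-\psi_0|>12\sqrt r\,\Lambda\right)\le4e^{-3r}.$$
Integration gives $\operatorname{Var}\psi\le144(1+\frac43e^{-3})\Lambda^2\le154\Lambda^2$. By the Efron–Stein inequality,
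$$\operatorname{Var}(\varphi\mid t)\le\max_\sigma\|\nabla\varphi(\sigma)\|_2^2\le2\Lambda^2 .$$
Adding the two bounds proves the first claim.

**Tails.** Now let $\beta\le1$ and $\|\nabla\varphi\|_{4/3}\le1$. Hölder's inequality gives $|\psi(t)-\psi(t')|\le2\|x\|_4$. By (7) and (8),
$$\Pr(|\psi-\psi_0|>u)\le4e^{-u^4/96}.$$

For the conditional product measure we use the modified log-Sobolev inequality [4, Theorem 6.6]. It states that, if $\varphi_i$ does not depend on coordinate $i$,
$$\operatorname{Ent}(e^{\lambda\varphi})\le\sum_i\mathbb E\big[e^{\lambda\varphi}\,\phi(\lambda(\varphi-\varphi_i))\big],\qquad\phi(y)=e^{-y}+y-1 .$$
Let $\varphi_i$ be the minimum of $\varphi$ over coordinate $i$, so that $0\le\varphi-\varphi_i\le2|\partial_i\varphi|$. For $y\ge0$ we have $\phi(y)\le\min\{y,y^2/2\}\le y^{4/3}$. The entropy is therefore at most $(2\lambda)^{4/3}\mathbb Ee^{\lambda\varphi}$ for $\lambda>0$, which means
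$$\frac{d}{d\lambda}\Big(\frac1\lambda\log\mathbb E[e^{\lambda\varphi}\mid t]\Big)\le2^{4/3}\lambda^{-2/3}.$$
Integration gives $\log\mathbb E[e^{\lambda(\varphi-\psi)}\mid t]\le8\lambda^{4/3}$, and the same argument applies to $-\varphi$. By Chernoff's bound, $\Pr(|\varphi-\psi|>u)\le2e^{-c_2u^4}$ for a universal $c_2>0$.

Together the two estimates give the required tail around $\psi_0$. They also bound $|\mathbb E\varphi-\psi_0|$ by a universal constant, so we may recenter at $\mathbb E\varphi$. ∎

### 6.3 Proof of Lemma 2

The body $K$ and the family of models are invariant under sign changes, so we may assume $x,y\ge0$ and $x\ne0$. If $\beta<1/2$, then $\|x\|_2^2\le2$, and $w=0$ gives variance $\|y\|_2^2\ge(y^\top x)^2/2$. If $\beta\ge2$, then $K$ is the whole cube, so the case $\beta=2$ suffices. Assume $1/2\le\beta\le2$.

Set $u_i=(x_i^2+(\beta-1)_+)^{1/2}$ and $w=\sqrt\beta\,u/\|u\|_2$. Use the Gaussian decomposition of Section 6.2 with $A=w^\top$, and put $r=\sqrt\beta\,t/\|u\|_2$. Then $\mathbb E[\sigma_i\mid r]=\tanh(ru_i)$, and $r$ has an even density proportional to $e^{-V}$ with
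$$V(r)=\frac{r^2\|u\|_2^2}{2\beta}-\sum_i\log\cosh(ru_i).$$
Since $\tanh z\ge z-z^3/3$ for $z\ge0$,
$$V'(r)\le r(\beta^{-1}-1)\|u\|_2^2+\tfrac13r^3\|u\|_4^4\qquad(r\ge0).$$

We claim that $V'\le1$ on $[0,\frac12]$. For $\beta\le1$ we have $u=x$, and the right side is at most $(1-\beta)\|x\|_2^2+\|x\|_4^4\le1$. For $\beta>1$ we have $\beta^{-1}-1\le-(\beta-1)/2$ and
$$\|u\|_4^4\le2+4m(\beta-1)^2\le2+4(\beta-1)\|u\|_2^2 ,$$
so the right side is at most $2r^3/3$.

Thus, for $r\in[0,\frac14]$, the density at $r+\frac14$ is at least $e^{-1/4}$ times the density at $r$. It follows that $\Pr(|r|\ge\frac14)\ge(1+e^{1/4})^{-1}>0.43$. Since $\tanh(u_i/4)\ge x_i/5$,
$$\operatorname{Var}(y^\top\sigma)\ge\mathbb E\Big(\sum_iy_i\tanh(ru_i)\Big)^2\ge\frac{0.43}{25}(y^\top x)^2\ge\frac{(y^\top x)^2}{60}.\qquad∎$$

### 6.4 Proofs of Theorem 3 and Corollary 4

**Upper bound.** The first term of (5) is at most $\|U\|_{\infty\to2}^2$. Regard $\varphi=(b+Wh)^\top Uh$ as a function of $\sigma$, and let $u_i$ be the columns of $U$. Then
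$$2\partial_i\varphi=\big(U^\top(b+Wh)\big)_i+(W^\top Uh)_i+(1-2h_i)\,w_i^\top u_i .$$
Averaging over random signs shows that $\|U\|_F\le\|U\|_{\infty\to2}$. Hence, for $x\in K$,
$$2x^\top\nabla\varphi\le(B+R\sqrt m)\|U\|_K+2R\,\|x\|_2\|U\|_{\infty\to2}.$$

Every vector with entries $\pm\|x\|_2/\sqrt m$ lies in $K$, because it has the same $\ell_2$ norm as $x$ and no larger $\ell_4$ or $\ell_\infty$ norm. Therefore $\|x\|_2\|U\|_{\infty\to2}\le\sqrt m\|U\|_K$. We conclude that $\Lambda\le\frac12(B+3R\sqrt m)\|U\|_K$, and Theorem 1 gives the explicit upper bound.

**Lower bound, first term.** By sending the entries of $a$ to $\pm\infty$ we can concentrate $h$ at any vertex. A sign vector is a difference of two such vertices, so (5) gives $\mathcal H(U)\ge\frac14\|U\|_{\infty\to2}^2$.

**Lower bound, second term.** Let $U\neq0$, and choose $x\in K$ with $\|Ux\|_2=\|U\|_K$. Split the hidden units into two sets, each of size at least $m/3$. For one of them, call it $F$, the restriction $x_F$ satisfies $\|Ux_F\|_2\ge\frac12\|U\|_K$. Let
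$$z=Ux_F/\|Ux_F\|_2,\qquad y=(U^\top z)_F ,$$
and let $z'$ be a unit vector orthogonal to $z$.

We have $x_F/\sqrt3\in K_{|F|}$. Lemma 2 therefore provides $w$, supported on $F$, with $\|2w\|_2\le R$, whose model satisfies $\operatorname{Var}(y^\top\sigma_F)\ge\|U\|_K^2/720$. Define
$$W_\pm=2z'w^\top\pm\frac{R}{\sqrt{|F^c|}}\,z\mathbf 1_{F^c}^\top,\qquad b_\pm=\pm Bz .$$
The two summands of $W_\pm$ have orthogonal row spaces and orthogonal column spaces, so $\|W_\pm\|_{S_\infty}\le R$.

By (4), $h_F$ and $h_{F^c}$ are independent. Choose $a_F$ so that $\sigma_F$ has zero field. Its law is then the one in Lemma 2, for either sign. Send $a_{F^c}\to+\infty$. In the limit $h_{F^c}=\mathbf 1$ and
$$(b_\pm+W_\pm h)^\top Uh=2(w^\top h)\,z'^\top Uh\pm\big(B+R\sqrt{|F^c|}\big)\,z^\top Uh .$$
Averaging the variances for the two signs cancels the cross term. So for one of the signs the variance is at least
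$$\big(B+R\sqrt{m/3}\big)^2\cdot\tfrac14\operatorname{Var}(y^\top\sigma_F)\ge\frac{B^2+R^2m}{8640}\|U\|_K^2 .$$
With (5), this proves Theorem 3.

**Corollary 4.** We have $\|U\|_{\infty\to2}^2\le m\|U\|_{S_\infty}^2$, $\|U\|_K^2\le\chi\|U\|_{S_\infty}^2$ and $\|U\|_{S_\infty}\le\|U\|_F$. All three are equalities when $U=z\mathbf 1^\top$, which gives the orders of $L_\infty$ and $L_2$.

Next, $\nabla_a^2f[y,y]=\frac14\operatorname{Var}(y^\top\sigma)$, so Theorem 1 and Lemma 2 give the formula for the hidden bias. Its maximum over $\|y\|_\infty\le1$ is of order $\max_{x\in K}\|x\|_1^2=m\chi$. ∎

### 6.5 Proofs of Proposition 5 and Theorem 6

**Proposition 5.** Let $\|U\|_\square$ be the maximum of $|v^\top Uh|$ over binary $v$ and $h$. Then $\|U\|_\square\le\|U\|_{\infty\to1}\le4\|U\|_\square$ and $\mathcal H(U)\le\|U\|_\square^2$.

For $U\ne0$, take a maximizer $(v^*,h^*)$ with supports $I$ and $J$. Up to a constant,
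$$-\lambda\sum_{i\in I,\,j\in J}(2v_i-1)(2h_j-1)+\lambda\sum_{i\notin I}v_i+\lambda\sum_{j\notin J}h_j$$
is an RBM energy. As $\lambda\to\infty$, its law tends to the uniform law on $(v^*,h^*)$ and $(0,0)$. Hence $\mathcal H(U)\ge\frac14\|U\|_\square^2$. ∎

**Theorem 6, the guarantee.** The step satisfies $\langle G,U\rangle=-\epsilon\nu^2$. By the choice of $p$ and $q$, it has $\|U\|_K\le\epsilon\nu$ in the Gaussian case and $\|U\|_{\infty\to1}\le\epsilon\nu$ in the Bernoulli case.

Since $\|U\|_{\infty\to2}^2\le2m\|U\|_K^2$ and $R\ge1$, Theorem 3 gives $\mathcal H(U)\le\|U\|_K^2/\epsilon$. With Proposition 5, we get $\mathcal H(U)\le\epsilon\nu^2$ in both cases. This proves the first claim.

**Theorem 6, optimality.** We use two classical results [19].

- *Grothendieck factorization.* Every real matrix can be written as $U=D_pZD_q$, with probability vectors $p,q$ and $\|Z\|_{S_\infty}\le2\|U\|_{\infty\to1}$.
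- *Little Grothendieck inequality.* If $X\succeq0$ has unit diagonal, then $\langle U^\top U,X\rangle\le\frac\pi2\|U\|_{\infty\to2}^2$.

For Bernoulli inputs, the first result gives $|\langle G,U\rangle|\le2\nu\|U\|_{\infty\to1}$ for all $U$.

For Gaussian inputs, let $K^2=\{(x_j^2)_j:x\in K\}$. This set is compact, convex and downward closed in $\mathbb R_+^m$. Take $X\succeq0$ of trace one, with diagonal $d$, and let $\lambda=\max_{q\in\mathcal Q}q^\top d$. Then $d/\lambda\in K^2$. Otherwise a separating functional, with its negative entries set to zero and then rescaled, would give $q\in\mathcal Q$ with $q^\top d>\lambda$.

We can therefore write $X=\lambda\operatorname{diag}(x)\tilde X\operatorname{diag}(x)$, with $x\in K$ and $\tilde X\succeq0$ of unit diagonal. The little Grothendieck inequality and the sign invariance of $K$ give
$$\langle U^\top U,X\rangle\le\tfrac\pi2\|U\|_K^2\max_{q\in\mathcal Q}\langle D_q^2,X\rangle .$$
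By the minimax theorem, a single $q\in\mathcal Q$ works for all $X$, so $U^\top U\preceq\frac\pi2\|U\|_K^2D_q^2$. Thus $U=ZD_q$ with $\|Z\|_{S_\infty}\le\sqrt{\pi/2}\,\|U\|_K$, and $|\langle G,U\rangle|\le\sqrt{\pi/2}\,\nu\|U\|_K$.

The lower bounds in Theorem 3 and Proposition 5 now give $\langle G,U\rangle^2\le C_1\epsilon\nu^2\mathcal H(U)$ for all $U$, with $C_1$ universal. Every surrogate dominates $\mathcal H$, so it promises at most $C_1\epsilon\nu^2/2$. ∎

### 6.6 Proof of Theorem 7: Spectral Descent

Put $s=\sqrt\kappa$ and $M=\Sigma-I$. By (3), $1\le\|\Sigma\|_{S_\infty}\le s$, $\|M\|_{S_\infty}\le s$ and $\gamma\le s^2$. Set
$$\alpha=\frac{\gamma}{4s},\qquad\rho=\frac{\alpha^2}{16s},$$
so that $\alpha\le s/4$ and $\rho\le\alpha/64$.

**Step 1: initialization.** Complete $Q$ to a uniformly random orthonormal basis $q_1,\dots,q_n$. For symmetric $N$, the variables $q_i^\top Nq_i$ are exchangeable and have constant sum, so their covariances are nonpositive. Thus $\operatorname{tr}(Q^\top NQ)$ has mean $\frac mn\operatorname{tr}N$ and variance at most $m\|N\|_{S_\infty}^2$.

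Apply Chebyshev's inequality with $N=M$ and $N=M^2$. With probability $1-O_{\kappa,\gamma}(1/m)$,
$$\operatorname{tr}(Q^\top MQ)\ge-\frac{\alpha^2m}{2s},\qquad\|MQ\|_{S_1}\ge\frac{\|MQ\|_F^2}{s}\ge2\alpha m.\tag{9}$$
The rest of the proof is deterministic.

**Step 2: expansion of the gradient.** Let $\|W\|_{S_\infty}\le r\le1$. Since $|\frac12\tanh(x/2)-x/4|\le|x|^3/48$, Hölder's inequality bounds the norm of each column of $P-\Sigma W/4$ by $\kappa r^3/48$.

To estimate $H$, consider the laws proportional to $e^{u\|Wh\|_2^2/2}$ for $u\in[0,1]$. They have the form (2) with $\beta=1/4$, for which $\chi\le4/3$. For any matrix $N$, the gradient of $h^\top Nh$ in $\sigma$ has Euclidean norm at most $\frac32\sqrt m\|N\|_{S_\infty}$. Theorem 1 gives $\operatorname{Var}_u(h^\top Nh)\le480m\|N\|_{S_\infty}^2$. Hence
$$\Big|\frac d{du}\mathbb E_u[h^\top Nh]\Big|=\tfrac12\big|\operatorname{Cov}_u(h^\top Nh,\|Wh\|_2^2)\big|\le240\,mr^2\|N\|_{S_\infty}.$$
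Integrating in $u$ and using duality, $\|H-\frac14(I+\mathbf 1\mathbf 1^\top)\|_{S_1}\le240\,mr^2$.

Let $\hat G$ estimate $\nabla\mathcal G(W)$ with error at most $\delta^3m$, and assume $r\ge\delta$. By (6), for a constant $c_1=c_1(\kappa)\ge2s$,
$$4\hat G=MW-W\mathbf 1\mathbf 1^\top+E,\qquad\|E\|_{S_1}\le c_1mr^3,\qquad\|\hat G\|_{S_1}\le c_1mr.\tag{10}$$
After enlarging $c_1$, Theorem 3 with $R=1$ and $B=0$ also gives
$$\mathcal G(W+U)\ge\mathcal G(W)+\langle\nabla\mathcal G(W),U\rangle-c_1m\|U\|_{S_\infty}^2\tag{11}$$
whenever $W$ and $W+U$ lie in the unit spectral ball.

**Step 3: constants.** Define $r_*\le\frac12$ by $16c_1r_*^2=\rho$, and set $c=\rho r_*^2/100$. Choose $\delta_0\le\min\{r_*/2,\ c/(s+1)\}$ so small that
$$\rho(r_*^2-\delta_0^2)/48-\delta_0^2/2\ge c .$$
Given $\delta\le\delta_0$, choose $\epsilon_0$ small and $m_0$ large so that, for $m\ge m_0$,
$$c_1\epsilon_0\le\tfrac12,\qquad c_1^2\epsilon_0\le\frac\rho{32},\qquad\frac{2r_*}\delta\Big(2sc_1\epsilon_0+\frac{6s}m\Big)\le\frac\rho2.\tag{12}$$

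The SSD iteration is $W_{k+1}=W_k+\eta_kO_k$, where $O_k=\operatorname{polar}(\hat G_k)$ and $\eta_k=\epsilon_0\|\hat G_k\|_{S_1}/m$. Put $r_k=\delta+\sum_{j<k}\eta_j$, which bounds $\|W_k\|_{S_\infty}$. We consider only indices with $r_k\le r_*$. For these, $\eta_k\le c_1\epsilon_0r_k\le r_k/2$.

**Step 4: the rank-one term.** If $X$ has rank at most one, Weyl's inequalities give $\lambda_1(Y-X)\ge\lambda_1(X)-\lambda_1(Y)$ and $\lambda_i(Y-X)\ge\lambda_{i+1}(Y)$ for $i\ge2$. Summing,
$$\|Y-X\|_{S_1}\ge\|Y\|_{S_1}+\|X\|_{S_1}-3\|Y\|_{S_\infty}.$$
Apply this to $Y_k=MW_k$ and $X_k=W_k\mathbf 1\mathbf 1^\top$. By (10), we also have
$$\langle Y_k,O_k\rangle\ge4\|\hat G_k\|_{S_1}-\|X_k\|_{S_1}-c_1mr_k^3 .$$
Consequently
$$\min\big\{4\|\hat G_k\|_{S_1},\ \langle Y_k,O_k\rangle\big\}\ge\|Y_k\|_{S_1}-3sr_k-2c_1mr_k^3.\tag{13}$$

Let $J_k=\operatorname{tr}(W_k^\top MW_k)$. Expanding $J_{k+1}$ and using (13),
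$$J_{k+1}\ge J_k+2\eta_k\big(\|Y_k\|_{S_1}-\zeta_kmr_k\big),\qquad\zeta_k=\frac{3s}m+2c_1r_k^2+\frac{sc_1\epsilon_0}2\le\frac\rho2.\tag{14}$$

**Step 5: the gradient stays large.** We claim that
$$\|Y_k\|_{S_1}\ge\rho mr_k\qquad\text{whenever }r_k\le r_*.\tag{15}$$

While $r_k\le\delta(1+\alpha/s)$, (9) gives
$$\|Y_k\|_{S_1}\ge2\alpha\delta m-sm(r_k-\delta)\ge\alpha\delta m ,$$
which implies (15). In this range (14) gives $J_{k+1}\ge J_k+\alpha\delta m\eta_k$.

Let $k_1$ be the first index beyond this range. Then $r_{k_1}\le2\delta$, and by (9), $J_{k_1}\ge\alpha^2\delta^2m/(2s)$. The ratio $\rho_k=J_k/(mr_k^2)$ therefore satisfies $\rho_{k_1}\ge2\rho$.

For $k\ge k_1$ we use $\|Y_k\|_{S_1}\ge J_k/r_k=\rho_kmr_k$. Put $x=\eta_k/r_k$. We have $\rho_k\le s$ and $(1+2x)/(1+x)^2\ge1-x^2$. As long as $\rho_k\ge0$, (14) yields
$$\rho_{k+1}\ge\rho_k-sx^2-2x\zeta_k\ge\rho_k-\frac{\eta_k}{\delta}\Big(2sc_1\epsilon_0+\frac{6s}m\Big)-4c_1r_*\eta_k .$$
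The steps under consideration have total length at most $2r_*$. By (12) and the choice of $r_*$, these decrements sum to at most $\rho$. Hence $\rho_k\ge\rho$ throughout, which proves (15).

**Step 6: conclusion.** By (13) and (15), $\|\hat G_k\|_{S_1}\ge\rho mr_k/8$. Thus $r_{k+1}\ge(1+\epsilon_0\rho/8)r_k$, and $r_k$ exceeds $r_*$ after at most $T=T(\kappa,\gamma,\delta)$ steps. Until then, (11) gives
$$\mathcal G(W_{k+1})-\mathcal G(W_k)\ge\eta_kmr_k\Big(\frac\rho8-r_*^2-c_1^2\epsilon_0\Big)\ge\frac{\rho m}{16}\eta_kr_k\ge\frac{\rho m}{48}\big(r_{k+1}^2-r_k^2\big).$$
By (6), $\mathcal G(W_0)\ge-\delta^2m/2$. Summing, the gain at the first index with $r_k>r_*$ is at least $cm$. This proves part 1.

### 6.7 Proof of Theorem 7: Gradient Descent

**A bound on the gain.** By (4), the visible density is a mixture of the densities $\mathcal N(Wh,I)$. For every $\lambda>0$, its log-ratio to $\mathcal N(0,I)$ is at most
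$$\max_h\Big(v^\top Wh-\tfrac12\|Wh\|_2^2\Big)\le\frac{\lambda m}2+\max_{x\in\mathbb R^m}\Big(v^\top Wx-\tfrac12\|Wx\|_2^2-\tfrac\lambda2\|x\|_2^2\Big).$$
Evaluating the last maximum and averaging over the data,
$$\mathcal G(W)\le\frac{\lambda m}2+\frac s2\sum_{i=1}^m\frac{\lambda_i(W)^2}{\lambda_i(W)^2+\lambda}.\tag{16}$$
Letting $\lambda\to0$ proves part 3.

By (6), gradient descent maps $W$ to $W'=W(I-\eta H)+\eta P$. The columns of $P$ satisfy
$$\|P_i\|_2\le\min\{\sqrt s,\ s\|w_i\|_2/4\}.$$
Set $c_3=64(128+32s)$. We treat two ranges of $\eta$.

**Small learning rates, $\eta\le c_3/m$.** Let $\Psi(W)=\log\det(I+W^\top W/\delta)$. Then $\Psi(W_0)\le\delta m$, and (16) with $\lambda=\delta$ gives $\mathcal G\le\frac12\delta m+\frac s2\Psi$.

Let $N$ be obtained from $I-\eta H$ by replacing each eigenvalue $x$ with $\max\{|x|,1\}$. Then $(I-\eta H)^2\preceq N^2$ and $I\preceq N^2$. Hence
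$$\Psi\big(W(I-\eta H)\big)\le\Psi(WN)\le\log\det\big(N^2+NW^\top WN/\delta\big)=\Psi(W)+2\log\det N .$$
Moreover, $\log\det N\le\eta\operatorname{tr}H\le\eta m$.

The function $x\mapsto\log(1+x^2/\delta)$ is $\delta^{-1/2}$-Lipschitz. Mirsky's inequality $\sum_i|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_{S_1}$ then shows that adding $\eta P$ raises $\Psi$ by at most $\eta m\sqrt{s/\delta}$. Altogether,
$$\mathcal G(W_k)\le\frac{(s+1)\delta m}2+\frac{sc_3}2\big(2+\sqrt{s/\delta}\big)k .$$
The first term is at most $cm/2$. So $\mathcal G(W_k)<cm$ for $k\le c'm$, with $c'=c'(\kappa,\gamma,\delta)>0$.

**Large learning rates, $\eta>c_3/m$.** Let $\Gamma=W^\top W$ and $\tau=\mathbf 1^\top\Gamma\mathbf 1$. We show that the following property is preserved:

> All entries of $\Gamma$ are nonnegative, and every row sum is at most $64\tau/m$.

It holds initially, since $\Gamma=\delta^2I$. Suppose it holds for $W$. By (4), each hidden unit equals 1 with conditional probability at least $1/2$ given the others. So all entries of $H$ lie in $[\frac14,1]$, and all entries of $H\Gamma H$ lie in $[\tau/16,\tau]$.

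In particular, the columns of $WH$ have norm at most $\sqrt\tau$. The entries of $\Gamma H$ lie in $[0,64\tau/m]$, and
$$\|w_i\|_2\le8\sqrt{\tau/m},\qquad\|P_i\|_2\le2s\sqrt{\tau/m}.$$
The next Gram matrix $\Gamma'$ satisfies
$$\Gamma'-\Gamma-\eta^2H\Gamma H=-\eta(\Gamma H+H\Gamma)+\eta(W^\top P+P^\top W)-\eta^2(P^\top WH+HW^\top P)+\eta^2P^\top P .$$
After enlarging $m_0$, every entry on the right has absolute value at most
$$\eta^2\tau\Big(\frac{128+32s}{\eta m}+\frac{4s}{\sqrt m}+\frac{4s^2}m\Big)\le\frac{\eta^2\tau}{32}.$$

Thus all entries of $\Gamma'-\Gamma$ lie in $[\eta^2\tau/32,\ 2\eta^2\tau]$. It follows that $\Gamma'$ is entrywise nonnegative and that $\tau'\ge\tau+\eta^2\tau m^2/32$. Each row sum of $\Gamma'$ is at most $64\tau/m+2m\eta^2\tau\le64\tau'/m$. The property is preserved.

The same bounds show that $s\operatorname{tr}\Gamma-\tau$ changes by at most $\eta^2\tau(2sm-m^2/32)$ in each step. This is nonpositive once $m_0\ge64s$. Finally, applying $\log\cosh x\le x^2/2$ and Jensen's inequality to (6) gives $\mathcal G(W)\le\frac18(s\operatorname{tr}\Gamma-\tau)$. Hence
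$$\mathcal G(W_k)\le s\delta^2m/8<cm\qquad\text{for every }k .$$
The two ranges together prove part 2. ∎
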